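# Symmetric Flooding Can Be Anonymous: Optimal Relay Delays for the Bitcoin P2P Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Fanti and Viswanath showed that an eavesdropper on a regular tree finds the source of a Bitcoin broadcast with constant probability, however large the degree. They attributed this to the symmetry of flooding. We ask how much anonymity can be gained by keeping the symmetry and changing only the distribution of the relay delays. We determine the optimum on every finite network: it is the eavesdropper's expected degree in a random minimum spanning tree, divided by the number of servers. With minimum degree $d$ and $\theta$ adversarial connections per server, this is at most $2\theta/(d+2)$. On the $d$-regular tree the optimum is asymptotic to $\pi^2\theta/(6d)$. We also analyze two simple rules on trees with link latency. One just skips each server's first wait. We compute its optimal probability of detection exactly, and as the latency vanishes it tends to the lower bound $\theta/(d+\theta)$.

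## 1. Introduction

A Bitcoin transaction is announced by flooding it over a peer-to-peer network. Anyone who locates the start of the flood can attach an IP address to the payer's pseudonym. Fanti and Viswanath [1] modeled this threat by an *eavesdropper*, which holds $\theta$ connections to every server and records when each of them delivers the transaction.

They studied two protocols on $d$-regular trees. In *trickle*, a server contacts its peers one at a time in random order. In *diffusion*, it uses independent exponential delays. Against both, accusing the first server to report works poorly when $d$ is large. An eavesdropper that uses the graph does much better. As $d\to\infty$, its success probability tends to $1/2$ for trickle and is at least $1-\log 2-o(1)\approx0.307$ for diffusion.

**Is symmetry to blame?** The explanation offered in [1] is that both protocols treat all directions alike. Later defenses therefore change the structure of the broadcast, typically by adding a separate forwarding phase before the flood [2, 3, 4]. This leaves a more basic question. The exponential distribution is one choice among many. What is the best that independent, identically distributed delays can do?

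### 1.1 Problem and Contributions

We show that a different choice of delays removes the constant-probability attack. In all of our protocols, the source follows the same rule as every relay, and the message carries no flag or counter. Table 1 summarizes the results.

**(1) The optimal delay distribution.** On every finite network and on regular trees, we identify the infimum of the probability of detection over all distributions of positive i.i.d. delays. One family of distributions approaches it on all networks, at a rate that does not depend on the number of servers.

**(2) Eager diffusion.** Suppose a server draws exponential timers and subtracts the smallest from all of them. On regular trees, we find the optimal estimator and its exact probability of detection for every link latency.

**(3) Critical diffusion.** The distributions in (1) are extremely dispersed. We give an explicit i.i.d. rule whose probability of detection vanishes on high-degree trees, and whose mean delay is only polynomially larger than its minimum delay.

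| Protocol | Optimal probability of detection | Reference |
|---|---|---|
| Trickle (start time known) | $1/2+o(1)$ | [1] |
| Diffusion | at least $1-\log2-o(1)$ | [1] |
| Infimum over i.i.d. delays | $(\pi^2/6+o(1))\,\theta/d$ | Thm. 3.2, Prop. 3.3 |
| Eager diffusion, latency $\ell$ | exactly $1-\frac{d}{d+\theta}e^{-(d+\theta-1)\ell}$ | Thm. 4.1 |
| Critical diffusion, $\ell\le\theta/(d+\theta)^2$ | $O(\theta\log d/d)$ | Thm. 4.2 |

*Table 1: Results on the $d$-regular tree, with $\theta$ fixed and $d\to\infty$.*

**Paper Structure.** Section 2 sets up the model. Section 3 treats general delay distributions, and Section 4 treats the two explicit rules. Sections 5–7 discuss the results and earlier work. All proofs are in Appendix A.

## 2. Model and Problem Statement

### 2.1 Network Model

The servers form a connected simple graph $G=(V,E)$, which is either finite or the $d$-regular tree with $d\ge3$. Each server also has $\theta\ge1$ links to the eavesdropper, which we call *taps*. A *connection* is an edge or a tap. A *route* is a simple path in $G$, possibly with no edges, followed by a tap. We write

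$$D=d+\theta,\qquad \Lambda=D-1.$$

Logarithms are natural.

### 2.2 Spreading Protocols

When a server creates the message or first receives it, it forwards the message, after some delay, on every connection other than the one it arrived on.

In **$F$-diffusion**, the delays are independent with distribution $F$. Only the first transmission along an edge matters, so we may give each connection $e$ a single delay $w_e$. The message then reaches a server $u$ after time $X_u$, the weighted distance from the source $v^*$ to $u$.

In the next two protocols, which we study on the regular tree, each delay is $\ell+z_e$. Here $\ell\ge0$ is a fixed link latency and $z_e\geq0$ is a timer.

In **eager diffusion**, a server sets $z_e=0$ on one uniformly chosen outgoing connection. Its other timers are independent $\mathrm{Exp}(1)$ variables. By memorylessness, this is the same as drawing exponential timers for all outgoing connections and subtracting their minimum.

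In **critical diffusion**, the timers are i.i.d. Each is $0$ with probability $1/\Lambda$ and $\mathrm{Exp}(1)$ otherwise.

### 2.3 Adversarial Model

The eavesdropper knows $G$ and the protocol. It sees the timestamp of every tap, with no deadline. As in [2, 3], it does not know when the transaction was created. Its observation $\boldsymbol\tau$ is therefore the collection of timestamps, shifted so that the earliest is $0$.

**Source Estimation.** On a finite graph, $v^*$ is uniform. On the tree there is no uniform prior, so we require the possibly randomized estimator $\hat v$ to commute in distribution with the automorphisms of $G$. All estimators in [1] do so. In both cases, let

$$P^*=\sup_{\hat v}\ \mathbb P(\hat v=v^*).$$

On a finite graph, this is the maximum-likelihood probability of detection. We write $\mathbb P_y$ for the law of the process with source $y$. The *first-timestamp estimator* outputs the first server to report.

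**Known start times.** In [1], the eavesdropper also knows the start time, and hence the time $h$ from the start to the first report. If $U$ is an independent uniform variable on $[0,W]$, then replacing $h+U$ by $U$ changes the joint law with the spreading process by at most $\mathbb E h/W$ in total variation.

This has two consequences. First, a source that privately waits for time $U$ holds an eavesdropper who knows the creation time to $P^*+\mathbb Eh/W$. Second, the lower bound of [1] for diffusion holds in our model: run its reporting centrality estimator at time $U$ after the first report, and let $W\to\infty$. For $\ell=0$, Section 4 also covers known start times with no waiting.

### 2.4 Problem Statement

We want to find $\inf_F P^*$ over distributions $F$ on $(0,\infty)$, and to come close to it with simple rules.

There is an elementary benchmark, analogous to the recall bound of [2]. Suppose $G$ is $d$-regular, delays are positive, and the source treats its connections exchangeably. With probability at least $\theta/D$, a smallest delay of the source is on a tap, and then the source reports first. Hence

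$$P^*\ge\frac{\theta}{d+\theta}.\tag{1}$$

## 3. Analysis of General Delay Distributions

### 3.1 Comparing Adjacent Sources

Our upper bounds must hold for all estimators. We obtain them by showing that almost every candidate has a neighbor that explains the observations at least as well.

Let $Z$ be a random variable that determines $\boldsymbol\tau$ and may contain extra information. A *pointer rule* assigns to each value of $Z$ a partial map $p:V\to V$ with no cycles, such that $p(y)$ is a neighbor of $y$ whenever it is defined. On the tree, $Z$ and $p$ must commute with automorphisms. For adjacent servers $y,x$, define

$$\rho(y,x)=\sup_g\big(\mathbb E_y\,g(Z)-\mathbb E_x\,g(Z)\big),$$

where $g$ ranges over measurable functions with values in $[0,1]$ that vanish unless $p(y)=x$.

**Lemma 3.1.** *For every pointer rule,*

$$P^*\le\mathbb P\big(p(v^*)\text{ is undefined}\big)+\mathbb E\sum_{x\sim v^*}\rho(v^*,x).$$

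(Proof in Section A.1)

The error $\rho$ is paid only once, however long the chains of pointers are.

### 3.2 The Optimal Probability of Detection

Give every connection an independent uniform label in $[0,1]$. Call a tap at $v$ *minimal* if every other route from $v$ contains a larger label. A server has at most one minimal tap. Define

$$\mu(G,\theta)=\mathbb P(v^*\text{ has a minimal tap}).$$

For finite $G$, add the eavesdropper as one more vertex, joined to the servers by the taps. The minimal taps are exactly the taps in the minimum spanning tree of this graph. So $\mu$ is the eavesdropper's expected degree in that tree, divided by $|V|$.

**Theorem 3.2.** *Let $G$ be a finite graph of maximum degree at most $d$, or the $d$-regular tree.*

1. *For every $F$ on $(0,\infty)$, the first-timestamp estimator succeeds against $F$-diffusion with probability at least $\mu(G,\theta)$.*
2. *Let $F$ be the distribution of $U^\sigma$, where $U$ is uniform on $[0,1]$ and $\sigma\ge2$. Then, for an absolute constant $C$,*
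$$P^*\le\mu(G,\theta)+CD^2\sigma^{-1/3}\log\sigma.$$

*In particular, $\inf_FP^*=\mu(G,\theta)$.*

(Proof in Section A.2)

For the upper bound, we move the source one step toward the first reporter. This delays the side of the broadcast that contains the old source. For large $\sigma$, the early part of that side is surrounded by much longer delays. Shortening those restores every observed timestamp exactly, and it does not decrease the likelihood.

**Proposition 3.3.** *If $G$ is finite with minimum degree at least $d$, then $\mu(G,\theta)\le 2\theta/(d+2)$. On the $d$-regular tree,*

$$\mu\le\frac{\pi^2}{6}\cdot\frac{\theta}{d-1},\qquad\text{and}\qquad \mu=\Big(\frac{\pi^2}6+o(1)\Big)\frac\theta d\quad\text{as }\theta/d\to0.$$

(Proof in Section A.3)

**Implications.** When $\theta\ll d$, i.i.d. delays come within a factor $2+o(1)$ of the benchmark (1) on every regular network. No assumption on size, girth or expansion is needed. Moreover, as $\sigma$ grows, the first-timestamp estimator becomes optimal, so knowledge of the graph stops helping the eavesdropper.

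## 4. Analysis of Two Explicit Rules

The delays $U^\sigma$ span too many orders of magnitude for a physical network. We now show that much milder rules work on the regular tree.

### 4.1 Eager Diffusion

For a server $v$, let $t(v)$ be the minimum, over all taps, of

$$(\text{timestamp of the tap})-\ell\,\big(1+\mathrm{dist}(v,u)\big),$$

where $u$ is the tap's server and $\mathrm{dist}$ counts hops. This is the latest time at which $v$ could have started the broadcast. Maximizing $t(v)$ is a version of the ball centrality of [1] that does not need the start time.

**Theorem 4.1.** *For eager diffusion on the $d$-regular tree,*

$$P^*=1-\frac{d}{d+\theta}\,e^{-(d+\theta-1)\ell}.$$

*For $\ell>0$, this is attained by maximizing $t(v)$. For $\ell=0$, it equals $\theta/(d+\theta)$, is attained by the first-timestamp estimator, and is unchanged if the start time is known.*

(Proof in Section A.4)

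**Implications.** Eager diffusion approaches the benchmark (1) as $\ell\to0$, for every $d$ and $\theta$. It also costs no time. Subtracting the smallest timer only shortens delays, so every server receives the message at least as early as under diffusion with the same latency.

### 4.2 Critical Diffusion

A server's timers in eager diffusion are dependent. Making them independent loses at most a logarithmic factor.

**Theorem 4.2.** *Let $\varepsilon=\theta/\Lambda$. For critical diffusion on the $d$-regular tree,*

$$P^*\le2\varepsilon\log(1/\varepsilon)+7\varepsilon+2\Lambda\ell.$$

*For $\ell=0$, twice this bound holds when the start time is known.*

(Proof in Section A.5)

**Implications.** Taking $\ell=\theta/\Lambda^2$ gives positive i.i.d. delays with $P^*=O(\varepsilon\log(2/\varepsilon))$. The ratio of the mean delay to the minimum delay is at most $1+\Lambda^2/\theta$.

## 5. Discussion

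### 5.1 Comparison with Diffusion

Under exponential delays, several branches at the source grow to comparable sizes with constant probability, and the source sits where they meet. Our rules are just as symmetric in distribution, but they produce lopsided realizations. Under eager diffusion, for example, the message first runs along a path of about $d/\theta$ servers, and the source lies at one end. Symmetry of the rule does not force the source to be central.

### 5.2 Open Problems

Theorems 4.1 and 4.2 are proved only on regular trees with a common latency, and we do not know how these rules behave on graphs with many short cycles. We also do not know how dispersed $F$ must be to come within a given distance of $\mu$. Finally, all of our results concern one transaction and a passive eavesdropper.

## 6. Related Work

**Anonymous Broadcast.** The eavesdropper model, ball centrality and the results for trickle and diffusion are from [1]. Forwarding along a random path goes back to Crowds [6]. Dandelion [2] follows such a path by diffusion and attains the optimal recall against spy nodes, where the first-spy estimator is recall-optimal. Dandelion++ [3] adds fail-safe timers, among other changes, and Clover [4] uses a different proxying phase. Adaptive diffusion [5] passes control state between nodes. The differential privacy of gossip against curious nodes is studied in [7, 8].

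The zero-timer paths of eager diffusion resemble Dandelion's stem. Here, however, every timed transmission starts such a path, there is no change of phase, and the adversary watches every server. To our knowledge, the delay distribution of plain flooding has not been optimized before.

**Source Detection with General Delays.** Shah and Zaman [9] showed that, for a broad class of delay distributions, the source on a tree can be found from a snapshot with positive probability. Theorem 3.2 gives the best bound of this kind, for the eavesdropper, that is uniform in the distribution.

**Tools.** It is well known that shortest paths follow the minimum spanning tree when weights are highly dispersed [10, 11, 12]. Powers of uniform variables are used for this purpose in [11]. The new step here is the comparison between different sources. The exponential identity in Section A.5 is due to Gaver and Lewis [13]. The exchange of sums in Lemma 3.1 is an instance of the mass-transport principle [14].

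## 7. Conclusion

The constant-probability attack on diffusion depends on the choice of delays. For i.i.d. delays, the unavoidable probability of detection is given by a minimum spanning tree, and it is of order $\theta/d$ on regular networks with $\theta\le d$. On regular trees with small latency, skipping each server's first wait is essentially optimal.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Fix an estimator and let $O=\{\hat v,p(\hat v),p(p(\hat v)),\dots\}$, continued for as long as $p$ is defined. Write $\operatorname{avg}_y$ for the average over $V$ when $G$ is finite, and for evaluation at any fixed server on the tree.

Apply the definition of $\rho$ to $g(Z)=\mathbb P(y\in O,\ p(y)=x\mid Z)$. This gives

$$
\begin{aligned}
\mathbb P(v^*\in O)&\le\mathbb P(p(v^*)\text{ undefined})+\operatorname{avg}_y\sum_{x\sim y}\mathbb P_y(y\in O,\ p(y)=x)\\
&\le\mathbb P(p(v^*)\text{ undefined})+\operatorname{avg}_y\sum_{x\sim y}\Big[\rho(y,x)+\mathbb P_x(y\in O,\ p(y)=x)\Big].
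\end{aligned}
$$

In the last term, we may replace $\operatorname{avg}_y\sum_{x\sim y}$ by $\operatorname{avg}_x\sum_{y\sim x}$. On a finite graph, this reorders a sum. On the tree, it follows by applying an automorphism that swaps $x$ and $y$.

Since $p$ has no cycles, each element of $O\setminus\{\hat v\}$ equals $p(y)$ for exactly one $y\in O$, and $\hat v$ does so for none. The last term therefore contributes $\mathbb P(v^*\in O\setminus\{\hat v\})$. Subtracting it from both sides proves the lemma. ∎

### A.2 Proof of Theorem 3.2

**Part 1.** Obtain the delays by applying the quantile function of $F$ to the labels. Suppose the source has a minimal tap, with delay $w$. Any route that ends at another server's tap contains a delay of at least $w$, together with at least one more positive delay. So the source reports strictly first.

**Part 2.** Fix a source $y$, starting at time $0$. We ignore ties between path lengths, which have probability zero. We use the following notation:

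- $T$ is the shortest-path tree from $y$, regarded as unrooted and unweighted;
- $h$ is the time of the first report, $r$ is the server that makes it, and $\gamma$ is the route that delivers it;
- $I=\{u:X_u<h\}$, and $\mathcal E$ is the set of connections incident to $I$.

Call the delays *separated* if $I$ is finite and the delays of any two members of $\mathcal E$ differ by a factor of at least $10$. In that case, any sum of delays of distinct members of $\mathcal E$ is less than $10/9$ times its largest term.

**Step 1: separation is likely.** Choose $t_0$ with $F(t_0)=1/(2d)$, and call a delay *short* if it is below $t_0$. We claim that for all $j,N\ge1$,

$$\mathbb P_y(|I|>N)\le e^{-j/(2d)}+3jd/N.\tag{2}$$

This is clear if $|V|\le j$. Otherwise, let $S$ be the first $j$ servers reached, the last at time $X_{(j)}$. Tap delays are independent of $S$, so $S$ has a short tap except with probability at most $e^{-j/(2d)}$.

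If $S$ has a short tap, then $h<X_{(j)}+t_0$. Every $u\in I\setminus S$ is then joined to a neighbor of $S$ by a path of short edges that avoids $S$. Given $S$, the edges with no endpoint in $S$ still have i.i.d. delays. The expected number of servers joined in this way is therefore at most $jd\sum_{i\ge0}2^{-i}=2jd$. Markov's inequality gives (2).

Next, reveal the delays in the order of Dijkstra's algorithm: on reaching a server, reveal all of its unrevealed connections. The revealed values form an i.i.d. sequence. If $|I|\le N$, then $\mathcal E$ is among its first $ND$ terms. Two independent delays are within a factor of $10$ with probability $1-10^{-1/\sigma}\le(\log10)/\sigma$. Take $N=\lceil\sigma^{1/3}\rceil$ and $j=\lceil d\log\sigma\rceil$. A union bound over pairs, together with (2), gives

$$\mathbb P_y(\text{not separated})\le CD^2\sigma^{-1/3}\log\sigma.\tag{3}$$

**Step 2: if the delays are separated and $r=y$, then $y$ has a minimal tap.** Here the labels are $w_e^{1/\sigma}$. The first tap to report has delay $h$. If it is not minimal, some other route from $y$ has all its delays below $h$.

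The first connection of that route lies in $\mathcal E$. Any initial segment that lies in $\mathcal E$ has total delay below $h/9$, so the next connection also lies in $\mathcal E$. By induction, the whole route has total delay below $h$, a contradiction.

**Step 3: moving the source.** Suppose the delays are separated and $r\ne y$. Let $yx$ be the first edge of $\gamma$, and put $a=w_{yx}<h$. Let $A$ be the component of $T-yx$ that contains $y$, and let $K=A\cap I$. Then $K$ is a finite subtree containing $y$.

*Claim. Every tap at $K$, and every edge from $K$ to $V\setminus I$, has delay greater than $9h$.*

Let $m$ be the largest delay on $\gamma$, so that $m\le h<10m/9$. For $u\in K$, the $T$-path from $y$ to $u$ lies in $\mathcal E\setminus\gamma$ and has delays below $h$. By separation these delays are at most $m/10$, so $X_u\le m/9$.

A connection $e$ at $u$ of either stated kind satisfies $X_u+w_e\ge h$. Hence $w_e\ge8m/9$. Since $e\in\mathcal E\setminus\gamma$, separation gives $w_e\ge10m>9h$. This proves the claim.

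Let $Q$ consist of the taps at $K$ and the edges of $T$ from $K$ to $A\setminus K$. Define new delays $w'=\Phi(w)$ by

$$w'_e=w_e-2a\quad(e\in Q),\qquad w'_e=w_e\quad(e\notin Q).$$

By the claim, the modified delays exceed $7h$. Now start the message at $x$ at time $a$, and send it along $T$ with delays $w'$. It reaches each server $u$ at time

$$X'_u=X_u+2a\,\mathbf 1\{u\in K\},$$

and every tap has the same timestamp as before.

We check that $T$ is the shortest-path tree from $x$ under $w'$. It suffices that $|X'_u-X'_{u'}|<w_{uu'}$ for every edge $uu'\notin T$. This holds with $X$ in place of $X'$, so only the case $u\in K$, $u'\notin K$ needs attention.

- Suppose $u'\notin I$. Then $X'_{u'}-X'_u<X_{u'}-X_u<w_{uu'}$. Also $X'_u-X'_{u'}<3h<w_{uu'}$, by the claim.
- Suppose $u'\in I$. The cycle formed by $uu'$ and $T$ lies in $\mathcal E$ and avoids $Q$. Its heaviest edge outweighs all the others together, so it is on no shortest path and must be $uu'$. Thus $w_{uu'}$ exceeds the length of the $T$-path from $u$ to $u'$, which is at least $|X'_u-X'_{u'}|$.

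Therefore source $x$ with delays $\Phi(w)$ produces the same pair $Z=(T,\boldsymbol\tau)$ as source $y$ with delays $w$.

**Step 4: comparing probabilities.** Fix $y$ and $x$. Let $\Omega$ be the set of delay vectors that are separated for source $y$ and for which $\gamma$ starts with $yx$.

The map $\Phi$ is injective on $\Omega$. Indeed, $w'$ determines $a=w'_{yx}$, the tree $T$, and the time $h-a$ from a start at $x$ to the first report. It then determines $K$, which is the set of servers joined to $y$ in $T-yx$ by edges with $w'_e<h$. This determines $Q$ and hence $w$.

Partition $\Omega$ into countably many pieces according to the finite set $Q$. On each piece, $\Phi$ is a shear of finitely many coordinates, with Jacobian $1$. It decreases those in $Q$ and keeps them positive. The density $\sigma^{-1}w^{1/\sigma-1}$ of $F$ is decreasing on $(0,1]$, so $\Phi$ does not decrease the probability of any measurable subset of a piece. The images of the pieces are disjoint, so for all $g\ge0$,

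$$\mathbb E_y[g(Z);\Omega]\le\mathbb E_x\,g(Z).\tag{4}$$

For $u\neq r$, let $p(u)$ be the neighbor of $u$ in $T$ toward $r$, and leave $p(r)$ undefined. This is a pointer rule for $Z$. By (4),

$$\rho(y,x)\le\mathbb P_y(\text{not separated},\ p(y)=x).$$

Lemma 3.1 and Step 2 now give

$$P^*\le\mathbb P(r=v^*)+\mathbb P(r\ne v^*,\text{ not separated})\le\mu+\mathbb P(\text{not separated}).$$

The bound (3) completes the proof. ∎

### A.3 Proof of Proposition 3.3

Let $C_s$ be the set of servers joined to $v^*$ by edges with labels below $s$. A tap at $v^*$ with label $s$ is minimal exactly when all other taps at $C_s$ have larger labels. Hence

$$\mu(G,\theta)=\theta\int_0^1\mathbb E\big[(1-s)^{\theta|C_s|-1}\big]\,ds,\tag{5}$$

where an infinite cluster contributes $0$.

Suppose $G$ has minimum degree at least $d$, and explore $C_s$ one server at a time. When $k$ servers have been found, the current server has at least $d+1-k$ untested edges to new servers. Testing only that many reproduces the exploration of a cluster in the complete graph $K_{d+1}$. So $|C_s|$ stochastically dominates the size of that cluster, and (5) gives

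$$\mu(G,\theta)\le\theta\,\mu(K_{d+1},1).$$

Adding the eavesdropper to $K_{d+1}$, with $\theta=1$, gives $K_{d+2}$. By symmetry, its expected degree in the minimum spanning tree is $2(d+1)/(d+2)$. Thus $\mu(K_{d+1},1)=2/(d+2)$.

For the tree, let $\psi(t)$ be the extinction probability of a branching process with Poisson$(t)$ offspring. It equals $1$ for $t\le1$. For $t>1$ it is decreasing and satisfies $t=-\log\psi/(1-\psi)$. Therefore

$$\int_0^\infty\psi(t)\,dt=\int_0^1\frac{-\log x}{1-x}\,dx=\frac{\pi^2}6.$$

The cluster $C_s$ contains a branching process with Binomial$(d-1,s)$ offspring. On $[0,1]$, the generating function of this distribution is at most that of Poisson$((d-1)s)$. The integrand in (5) is therefore at most $\mathbb P(|C_s|<\infty)\le\psi((d-1)s)$, which gives the upper bound.

For the lower bound, put $s=t/d$ and let $\theta/d\to0$. For each fixed $k$, $\mathbb P(|C_s|=k)$ tends to the probability that the Poisson$(t)$ branching process has total size $k$, and $(1-t/d)^{\theta k-1}\to1$. Fatou's lemma gives $\liminf d\mu/\theta\ge\pi^2/6$. ∎

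### A.4 Proof of Theorem 4.1

**The two sides of an edge.** The following setup applies to both explicit rules.

For small $t_0>0$, a relay has on average fewer than one outgoing edge with timer at most $t_0$, because $(d-1)/\Lambda<1$. Clusters of such edges are therefore finite. It follows that only finitely many servers are reached within any bounded total of timers, and all minima below are attained.

Deleting an edge $yx$ leaves a side $A\ni y$ and a side $B\ni x$. Adjust the timestamp of each tap at $u\in A$ by subtracting $\ell(1+\mathrm{dist}(y,u))$. Let $S_{y|x}$ be the least adjusted timestamp in $A$. The *shape* $\xi_A$ is the collection of adjusted timestamps in $A$, each minus $S_{y|x}$. Define $S_{x|y}$ and $\xi_B$ in the same way, and put

$$\Delta=S_{y|x}-S_{x|y}.$$

The triple $(\xi_A,\xi_B,\Delta)$ is equivalent to $\boldsymbol\tau$.

Let $H_A$ be the least total of timers along a route in $A$ from $y$, and define $H_B$ likewise from $x$. Then

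$$\Delta=\begin{cases}H_A-(z_{yx}+H_B)-\ell&\text{if }v^*=y,\\ (z_{yx}+H_A)-H_B+\ell&\text{if }v^*=x.\end{cases}\tag{6}$$

Set $p(y)=x$ when $\Delta>0$. In that case, every other neighbor $x'$ of $y$ satisfies

$$S_{x'|y}\ \ge\ S_{y|x}+\ell\ >\ S_{x|y}+\ell\ \ge\ S_{y|x'}+2\ell.\tag{7}$$

So if $y$ points to $x$, all its other neighbors point to $y$. In particular, $p$ is well defined. It has no cycles, because $G$ is a tree and no edge points both ways. It is thus a pointer rule for $Z=\boldsymbol\tau$.

**Upper bound.** Under eager diffusion, a side that does not contain the source has $H=0$, because its path of zero timers almost surely ends at a tap. Let $\nu$ be the law of the shape of such a side.

Suppose $v^*=y$. There are two cases.

- With probability $\Lambda/D$, the zero timer of $y$ is not on $yx$. Then $y$ acts within $A$ exactly as a relay does, $H_A=0$, and $z_{yx}\sim\mathrm{Exp}(1)$.
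- With probability $1/D$, we have $z_{yx}=0$. Then $H_A\sim\mathrm{Exp}(\Lambda)$ is the minimum of the other timers of $y$. Subtracting it leaves the timers of a relay, independent of $H_A$.

Hence $\xi_A$, $\xi_B$ and $\Delta$ are independent, and both shapes have law $\nu$. By (6), $\Delta$ has density

$$f(\delta)=\frac\Lambda D\begin{cases}e^{-\Lambda(\delta+\ell)},&\delta>-\ell,\\ e^{\delta+\ell},&\delta\le-\ell.\end{cases}$$

If $v^*=x$, the same holds with density $f(-\delta)$. For $\delta>0$,

$$f(-\delta)\ge\frac\Lambda De^{-\Lambda|\delta-\ell|}\ge f(\delta).$$

Thus $\rho(y,x)=0$. Also $\mathbb P_y(p(y)=x)=e^{-\Lambda\ell}/D$. Lemma 3.1 gives $P^*\le1-(d/D)e^{-\Lambda\ell}$.

**Lower bound.** Let $\ell>0$, and suppose $p(v^*)$ is undefined. Almost surely $\Delta\ne0$ on each edge at $v^*$, so all neighbors of $v^*$ point to it. By (7), every other server then points toward $v^*$. Whenever $p(y)=x$,

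$$t(y)=S_{x|y}-\ell<\min(S_{x|y},\,S_{y|x}-\ell)=t(x).$$

So $v^*$ is the unique maximizer of $t$, and the upper bound is attained.

For $\ell=0$, the source is the first reporter with probability $\theta/D$. The first report always occurs at the start time, so knowing that time adds nothing. ∎

### A.5 Proof of Theorem 4.2

We keep the sides and pointers of Section A.4. Put $q=1/\Lambda$. Consider a side with least timer total $H$ and shape $\xi$, and define:

- $k=k(\xi)$, the number of connections common to all routes that attain $H$;
- $\nu(\cdot)=\mathbb P(H=0,\ \xi\in\cdot)$, a measure of total mass less than one;
- $Y=z+H$, where $z$ is an independent timer.

Write $\mathbf 1_0$ for the unit mass at $0$.

**Lemma A.1.** *The joint laws of $(H,\xi)$ and $(Y,\xi)$ are, respectively,*

$$\nu(d\xi)\big[\mathbf 1_0(dh)+(1-q)\,k\,\Lambda e^{-\Lambda h}\,dh\big],\tag{8}$$

$$\nu(d\xi)\big[q\,\mathbf 1_0(dh)+(1-q)(k+1)\,e^{-h}\,dh\big].\tag{9}$$

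*Proof.* The sum of a timer and an independent $\mathrm{Exp}(\Lambda)$ variable is $\mathrm{Exp}(1)$ [13], as the Laplace transforms show:

$$\Big(q+\frac{1-q}{1+s}\Big)\frac{1}{1+qs}=\frac1{1+s}.$$

So (8) implies (9). A tap also satisfies (9), with $Y$ equal to its timer, a trivial shape of $\nu$-mass $1$, and $k=0$.

Now suppose each of the $\Lambda$ outgoing connections of a server has a pair $(Y_i,\xi_i)$ satisfying (9), with measure $\nu_i$ and count $k_i$. Then $H=\min_iY_i$. The shape is equivalent to the $\xi_i$ together with the gaps $s_i=Y_i-H$. Let $J=\{i:s_i=0\}$. On $H=0$, the shape has law

$$\nu(d\xi)=q^{|J|}\prod_i\nu_i(d\xi_i)\prod_{i\notin J}(1-q)(k_i+1)e^{-s_i}\,ds_i.$$

On $H=h>0$, almost surely $J$ is a single index $j$. The joint law is then the same expression multiplied by $q^{-1}(1-q)(k_j+1)e^{-\Lambda h}\,dh$. We have $k=k_j+1$ when $J=\{j\}$, and $k=0$ when $|J|\ge2$. This proves (8) at that server.

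By induction, (8) holds for the finite side obtained by replacing all edges at depth $n$ by taps. Only finitely many servers lie within any bounded timer total. So, almost surely, $H$, $k$ and any fixed finite set of coordinates of $\xi$ agree with their untruncated values for large $n$.

For bounded $g$ depending on finitely many coordinates, (8) says that

$$\mathbb E[g(\xi);\,k=j,\ H>t]=(1-q)\,j\,e^{-\Lambda t}\,\mathbb E[g(\xi);\,k=j,\ H=0]$$

for all integers $j\ge0$ and all $t\ge0$. These identities pass to the limit by bounded convergence, and they determine the law. ∎

**Step 1: the distribution of $k$.** Let $\nu_j=\nu(k=j)$ and $\eta=\mathbb P(H=0)$. Let $M$ count the indices with $Y_i=0$ at the root of a side. Since $\theta q=\varepsilon$ and $(d-1)q=1-\varepsilon$, we have $\mathbb EM=\varepsilon+(1-\varepsilon)\eta$. Also $\mathbb P(M\ge1)=\eta$. Hence

$$\nu_0=\mathbb P(M\ge2)\le\mathbb EM-\mathbb P(M\ge1)\le\varepsilon.$$

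A union bound over the first common connection gives $\nu_1\le\varepsilon+(1-\varepsilon)\nu_0$, and $\nu_{j+1}\le(1-\varepsilon)\nu_j$ for $j\ge1$. Therefore

$$\nu_0\le\varepsilon,\qquad\nu_j\le2\varepsilon(1-\varepsilon)^{j-1}\quad(j\ge1).\tag{10}$$

**Step 2: the source usually has a pointer.** The $D$ connections of the source have independent values $Y_i$. By (9), each is $\mathrm{Exp}(1)$ conditional on being positive. By (6), $p(v^*)$ is defined if the least $Y_i$ belongs to an edge and all the others exceed it by more than $\ell$. This can fail in four ways.

- Some tap has $Y_i=0$. This has probability at most $\varepsilon$.
- Two edges have $Y_i=0$. Replacing one of the $d$ edges by a tap only makes this more likely, so it has probability at most $\mathbb P(M\ge2)\le\varepsilon$.
- All $Y_i$ are positive and the least belongs to a tap. This has probability at most $\theta/D\le\varepsilon$.
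- The least value is unique but the next is within $\ell$ of it. The gap is $\mathrm{Exp}(\Lambda)$, so this has probability at most $\Lambda\ell$.

Thus

$$\mathbb P(p(v^*)\text{ undefined})\le3\varepsilon+\Lambda\ell.\tag{11}$$

**Step 3: comparing adjacent sources.** Put $b=(\Lambda-1)/(\Lambda+1)$, $k_A=k(\xi_A)$ and $k_B=k(\xi_B)$. We use (6), (8) and (9) to compute the density of $(\xi_A,\xi_B,\Delta)$ with respect to $\nu\otimes\nu\otimes d\delta$. For sources $y$ and $x$, respectively, it is

$$
\begin{aligned}
f_y&=(1-q)\,k_A\,\big[1+b(k_B+1)\big]\,e^{-\Lambda(\delta+\ell)}&&(\delta>0),\\
f_x&=(1-q)(k_A+1)\big[1+bk_B\big]\,e^{-(\delta-\ell)}&&(\delta>\ell).
\end{aligned}
$$

Since $b/(1+bk_B)\le1/(k_B+1)$, for $\delta>\ell$ we have

$$f_x\ge f_y\exp\Big((\Lambda-1)\delta-\frac1{k_B+1}\Big).$$

Using $1-e^{-t}\le t$, we obtain

$$\rho(y,x)\le\mathbb E_y\Big[\mathbf 1\{\Delta\le\ell\}+\Big(\frac1{k_B+1}-(\Lambda-1)\Delta\Big)_+;\ \Delta>0\Big].$$

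The formula for $f_y$ shows that, given the shapes and the event $\Delta>0$, the variable $\Delta$ is $\mathrm{Exp}(\Lambda)$. The conditional mean of the integrand is therefore at most

$$\Lambda\ell+\frac{\Lambda}{2(\Lambda-1)(k_B+1)^2}\le\Lambda\ell+\frac1{(k_B+1)^2}.$$

By (8), $\int(1-q)k\,d\nu=\mathbb P(H>0)\le1$. Integrating $f_y$ then gives

$$\mathbb P_y(\Delta>0,\ k_B=j)\le\frac{(j+2)\,\nu_j}{\Lambda}.$$

Now sum over the $d\le\Lambda$ neighbors $x$, noting that the events $p(y)=x$ are disjoint. By (10) and the inequality $(j+2)/(j+1)^2\le1/j$ for $j\ge1$,

$$
\begin{aligned}
\sum_{x\sim y}\rho(y,x)&\le\Lambda\ell+\sum_{j\ge0}\frac{(j+2)\,\nu_j}{(j+1)^2}\\
&\le\Lambda\ell+2\varepsilon+2\varepsilon\sum_{j\ge1}\frac{(1-\varepsilon)^{j-1}}j\\
&\le\Lambda\ell+4\varepsilon+2\varepsilon\log(1/\varepsilon).
\end{aligned}
$$

Together with (11) and Lemma 3.1, this proves the bound on $P^*$.

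**Step 4: known start time.** Let $\ell=0$. The only extra information is the time $h$ of the first report. Repeat the computation in Lemma A.1 at the source, with $D$ connections in place of $\Lambda$. It shows that, given $h>0$, the time $h$ is $\mathrm{Exp}(D)$ and independent of $\boldsymbol\tau$.

Given an estimator that uses $h$, build two that do not. One supplies it with the value $0$, and the other with an independent $\mathrm{Exp}(D)$ value. They succeed at least as often as the original does on $\{h=0\}$ and on $\{h>0\}$, respectively. The original therefore succeeds with probability at most $2P^*$. ∎
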